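\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}

\title{Nonanticipative Rate Distortion Function of Smooth Systems with Additive Gaussian Noise: Linearization at Small Distortion, Uniformly in the Noise Level}
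\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We evaluate the nonanticipative rate distortion function (NRDF), under mean square error, of nonlinear processes $X_t=f_t(X_{t-1})+\eps W_t$ in $\R^p$ with standard Gaussian noise and known initial state. If the maps have uniformly bounded derivatives of every order, then, as the distortion $D$ tends to zero, the NRDF differs by $o(1)$ from that of the time-varying Gauss-Markov process obtained by linearizing along the noisy trajectory. The error is uniform in the noise level, the horizon and the initial state. No stability, hyperbolicity or ergodicity is assumed. For $L$-Lipschitz maps ($L\ge2$) with $r\ge2$ bounded derivatives, the worst-case limiting error lies between $p\log L/r$ and $2p\log L/(r-1)$. It vanishes if $D\le\eps^{2\gamma}$ with $\gamma>1/r$, and the exponent $1/r$ cannot be lowered. In the infinitely smooth case with $\eps^2\ll D\ll1$, the classical rate distortion function, the NRDF and the least rate of zero-delay variable-length codes agree up to $o(1)$, and a forward reverse-waterfilling recursion gives their common value.
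\end{abstract}

\noindent\textbf{Key words.} Nonanticipative rate distortion function, nonlinear systems, zero-delay coding, reverse-waterfilling, Lyapunov exponents.

\section{Introduction}\label{sec:intro}

Gorbunov and Pinsker \cite{GP} added a causality constraint to Shannon's Rate Distortion Function (RDF). The resulting Nonanticipative RDF (NRDF) is the least information that any sensor and filter must extract from a process in order to track it with a prescribed Mean Square Error (MSE). Tatikonda, Sahai and Mitter \cite{TSM} applied it to control over communication channels. Stavrou, Charalambous, Charalambous and Loyka \cite{SCCL} posed information-based estimation for arbitrary processes, and proposed a reverse-waterfilling recursion with a single water level for time-varying Gauss-Markov processes. Tanaka, Kim, Parrilo and Mitter \cite{TKPM} reduced the Gauss-Markov problem to a log-determinant program. A single water level is not exactly optimal in general \cite{STT}; see also Kostina and Hassibi \cite{KH}.

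Much less is known for nonlinear dynamics. Atay, Chandrasekaran and Kostina \cite{ACK} showed that the information-theoretic optimum determines the operational rate up to an additive logarithmic gap, but this optimum still has to be evaluated. Evaluations are available at two extremes. When the distortion is far below the noise variance, the Shannon lower bound is tight, and the dynamics do not enter; for causal codes in this regime see Linder and Zamir \cite{LZ}. When there is no noise, the rate is governed by dynamical entropies, as in Matveev and Pogromsky \cite{MP} and Kawan and Y\"uksel \cite{KY}.

The passage between the extremes has been studied by scaling arguments and simulation, notably by Gaspard and Wang \cite{GW} and Cencini \emph{et al.} \cite{CFOKV}. Matsumoto and Sasa \cite{MS} use a linear noise approximation to relate information loss in chemical systems to Lyapunov exponents. The closest rigorous results concern random diffeomorphisms. Ledrappier and Young \cite{LY} proved that, for absolutely continuous stationary laws, the entropy conditioned on the noise is the sum of the positive Lyapunov exponents. Cowieson and Young \cite{CY} used Yomdin's theory to prove upper semicontinuity of this entropy in the zero-noise limit of $C^\infty$ systems. In estimation, however, the noise is unknown to the filter and the resolution is finite.

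\subsection{Problem Statement}

We take up the estimation problem of \cite{SCCL} for the following processes.

\begin{problem}[Information-based estimation of a nonlinear process]\label{prob}
Given
\begin{itemize}
\item[(a)] a process $X_t=f_t(X_{t-1})+\eps W_t$ in $\R^p$ with smooth maps $f_t$ and Gaussian noise $W_t$;
\item[(b)] a small MSE level $D$, whose ratio to $\eps^2$ is arbitrary,
\end{itemize}
determine the least information rate at which the process can be estimated causally with MSE at most $D$.
\end{problem}

\subsection{Relation between Extended Kalman Filtering and Estimation using NRDF}

The extended Kalman filter replaces the dynamics by their linearization; see Picard \cite{Picard} for its analysis under small noise. If the estimation error has size $\delta$, the neglected terms have size $\delta^2$, and they are hidden by the noise only if $\delta^2\ll\eps$. For larger $\delta$ the set of plausible states can be thin, curved and folded, so that no Gaussian law approximates the conditional law of the state. Nevertheless, we show that the linearized model predicts the correct \emph{information rate}, however small the noise is compared with $\delta$. What limits the prediction is the order of smoothness of the maps.

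\subsection{Contributions}

For the model of Definition~\ref{def:source}, we obtain the following results, uniformly in the horizon and the initial state.

\noindent\textbf{(R1)} If the derivatives of all orders are bounded, the NRDF and the classical RDF are within $o(1)$ of their linearized versions as $D\to0$, uniformly over all $\eps>0$ (Theorem~\ref{thm:main}).

\noindent\textbf{(R2)} With $r$ bounded derivatives, the same holds in the range $D\le\eps^{2\gamma}$ if $\gamma>1/r$, and it fails for some systems if $\gamma<1/r$. Over all $\eps$, the worst-case limiting error has order $p\log L/r$, where $L$ is the Lipschitz bound (Theorem~\ref{thm:main}).

\noindent\textbf{(R3)} Under the assumption of (R1), if $D\to0$ and $D/\eps^2\to\infty$, the recursion of \cite{SCCL}, run along the noisy trajectory, gives the NRDF up to $o(1)$, and a zero-delay code attains this value up to $o(1)$ (Theorem~\ref{thm:wf}). In the same regime the rate is bounded on both sides by finite-time Lyapunov exponents (Theorem~\ref{thm:lyap}).

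Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:def} defines the rate functions. Section~\ref{sec:poly} proves an entropy formula for polynomial recursions, which is the main tool. Section~\ref{sec:main} contains the results, two examples and the code. Section~\ref{sec:concl} concludes, and the longer proofs are in the appendices.

\section{Notation}\label{sec:notation}

Logarithms are natural and $\log^+=\max\{0,\log\}$. We write $H$ for entropy, $h$ for differential entropy and $\mathbb D$ for relative entropy. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|U\|_2^2=\E|U|^2$. We put $X^t=(X_1,\ldots,X_t)$, so that $\|X^n-Y^n\|_2^2$ is the total squared error. Integer parts of vectors are taken coordinatewise. The $k$th derivative of a map $f$ is $d^kf$. For a $p\times p$ matrix $B$ with singular values $\sigma_i(B)$, let
\[
\chi(B)=\sum_{i=1}^p\log^+\sigma_i(B).
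\]
This is the logarithm of the norm of $B$ on the full exterior algebra, so $\chi(BB')\le\chi(B)+\chi(B')$. The letter $C$ denotes constants that may change from line to line.

\section{NRDF of Nonlinear Processes and of Their Linearizations}\label{sec:def}

\begin{definition}[Source]\label{def:source}
Fix $p\ge1$, $r\in\{2,3,\ldots,\infty\}$, $L\ge2$ and finite constants $M_k\ge1$. The class $\cF_r$ consists of the sequences of $C^r$ maps $f_t:\R^p\to\R^p$ with $\|df_t\|\le L$ and $\|d^kf_t\|\le M_k$ everywhere, for all integers $2\le k\le r$. The source is
\begin{equation}\label{eq:source}
X_0=x_0,\qquad X_t=f_t(X_{t-1})+\eps W_t,\quad t=1,\ldots,n,
\end{equation}
where $x_0$ is known, $\eps>0$, and the $W_t$ are independent $N(0,I_p)$ vectors.
\end{definition}

Let $\bar X_t$, $t\ge s$, be the noiseless continuation of $X_s$. Since $L\ge2$,
\begin{equation}\label{eq:drift}
\|X_t-\bar X_t\|_2\le\sqrt p\,\eps L^{t-s},
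\end{equation}
and this also holds conditionally on $X^s$.

\begin{definition}[Rate functions]
A reproduction $Y^n$ is \emph{causal} if $Y^t$ and $X^n$ are conditionally independent given $X^t$ for every $t$. The NRDF is
\[
R^{na}(D)=\inf\Big\{\tfrac1nI(X^n;Y^n):\ Y^n\text{ causal},\ \|X^n-Y^n\|_2^2\le nD\Big\}.
\]
The classical RDF $R(D)$ is the same infimum without causality. A \emph{zero-delay code} maps $X^t$, at each time $t$, to a binary word in a prefix-free set determined by the earlier words; this set may consist of the empty word alone. The estimate $Y_t$ is a function of the words sent up to time $t$. We denote by $R^{op}(D)$ the infimum of the expected length per step, converted to nats, over such codes with $\|X^n-Y^n\|_2^2\le nD$.
\end{definition}

We have $R\le R^{na}\le R^{op}$. Mixtures of causal kernels are causal, so $R^{na}$ is convex. Therefore, for $D>0$,
\begin{equation}\label{eq:legendre}
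R^{na}(D)=\sup_{\delta>0}\Big\{\cL(\delta)-\frac D{2\delta^2}\Big\},\qquad
\cL(\delta)=\frac1n\inf_{Y^n\text{ causal}}\Big\{I(X^n;Y^n)+\frac{\|X^n-Y^n\|_2^2}{2\delta^2}\Big\}.
\end{equation}
We call $\delta$ the \emph{resolution}.

\begin{definition}[Linearized NRDF]
For a deterministic sequence of matrices $A=(A_1,\ldots,A_n)$, let $\cL_A$ be the function $\cL$ of the Gauss-Markov process
\begin{equation}\label{eq:linear}
Z_0=0,\qquad Z_t=A_tZ_{t-1}+\eps W_t.
\end{equation}
Evaluate $A\mapsto\cL_A(\delta)$ at the random Jacobians $A_t=df_t(X_{t-1})$ of \eqref{eq:source}, and put
\begin{equation}\label{eq:rlin}
R^{na}_{\lin}(D)=\sup_{\delta>0}\Big\{\E\,\cL_A(\delta)-\frac D{2\delta^2}\Big\}.
\end{equation}
The function $R_{\lin}$ is defined in the same way without causality.
\end{definition}

Thus \eqref{eq:rlin} averages the Gauss-Markov rate functions over the trajectories, at equal slope. Linear maps with $\|A_t\|\le L$ belong to $\cF_r$, so every estimate for \eqref{eq:source} applies to \eqref{eq:linear} as well.

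\begin{remark}[Evaluation]
By \cite{TKPM},
\begin{equation}\label{eq:sdp}
\cL_A(\delta)=\frac1{2n}\min_{0\prec\Delta_t\preceq\Pi_t}\sum_{t=1}^n\Big(\log\frac{\det\Pi_t}{\det\Delta_t}+\frac{\operatorname{tr}\Delta_t}{\delta^2}\Big),\qquad
\Pi_t=A_t\Delta_{t-1}A_t\T+\eps^2I,
\end{equation}
with $\Delta_0=0$. Without causality the value is $\frac1{2n}\sum_i\big(\log^+(\nu_i/\delta^2)+\min\{1,\nu_i/\delta^2\}\big)$, where the $\nu_i$ are the eigenvalues of the covariance of $Z^n$ \cite{CT}.
\end{remark}

\section{Entropy of Quantized Polynomial Recursions}\label{sec:poly}

For $p\times p$ matrices $B=(B_1,\ldots,B_J)$, let $G_B$ be the $pJ\times pJ$ matrix that maps $e$ to the solution of $u_1=e_1$, $u_j=B_ju_{j-1}+e_j$. It does not involve $B_1$. For $\lambda>0$ define
\begin{equation}\label{eq:psi}
\Psi_\lambda(B)=\tfrac12\log\det\big(I+\lambda^{-2}G_B\T G_B\big).
\end{equation}

\begin{lemma}[Properties of $\Psi$]\label{lem:psi}\leavevmode
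\begin{itemize}
\item[\textbf{(1)}] $|\Psi_\lambda(B)-\Psi_\lambda(B')|\le pJ\log\big(1+\lambda\max_{j\ge2}\|B_j-B'_j\|\big)$.
\item[\textbf{(2)}] If $\|B_j\|\le\Gamma$ for all $j$, $\Gamma\ge2$, and $\Gamma^q\le\lambda'\le\lambda$ for an integer $q\ge1$, then
$\Psi_{\lambda'}(B)-\Psi_\lambda(B)\le pJ\big(1+q^{-1}\log(\lambda/\lambda')\big)$.
\item[\textbf{(3)}] If $\lambda\ge1$, then $\chi(B_J\cdots B_2)-p\log\lambda\le\Psi_\lambda(B)\le\sum_j\chi(B_j)+pJ$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $M=G_B^{-1}$ has identity blocks on the diagonal and the blocks $-B_j$ just below it. As $\det M=1$, we have $\Psi_\lambda(B)=\frac12\log\det(M\T M+\lambda^{-2}I)$.

\textbf{(1)} Replacing $B$ by $B'$ multiplies the norm $(|Mu|^2+\lambda^{-2}|u|^2)^{1/2}$ by at most $1+\lambda\max\|B_j-B'_j\|$, and conversely.

\textbf{(2)} Replace $B_j$ by zero for $j=q+1,2q+1,\ldots$. This changes $G_B$ by a matrix of rank at most $pJ/q$, and the new matrix has norm at most $\sum_{i<q}\Gamma^i\le\lambda'$. Hence at most $pJ/q$ singular values of $G_B$ exceed $\lambda'$. Each of them contributes at most $\log(\lambda/\lambda')$ to the difference, and each of the others at most $\frac12\log2$.

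\textbf{(3)} The product $B_J\cdots B_2$ is a submatrix of $G_B$, which gives the lower bound. The determinant of $MM\T+\lambda^{-2}I$ is at most the product of the determinants of its diagonal blocks, and the $j$th block is dominated by $2I+B_jB_j\T$.
\end{proof}

We use the following consequence of definable choice, cell decomposition and uniform finiteness \cite[Chapters 3, 6 and 7]{vdD}.

\medskip\noindent\textbf{(SA1)} \emph{Let $\Sigma_a\subset\R\times\R^d$, $a\in\R^k$, be a semialgebraic family. There is an integer $C$ such that, for every $a$, the projection of $\Sigma_a$ to the first coordinate is a union of at most $C$ points and open intervals, and over each of these intervals $\Sigma_a$ contains the graph of a $C^1$ curve with monotone coordinates.}

\begin{theorem}[Entropy formula]\label{thm:entropy}
Let $P_{j,k}:\R^p\to\R^p$, for $2\le j\le J$ and $k\in\mathbb Z^p$, be polynomial maps of degree at most $r<\infty$. Let $u^0\in\R^p$, $\lambda>0$, and let $E=(E_1,\ldots,E_J)$ be random with $\|E_j\|_2^2\le4p$. Define $U=(U_1,\ldots,U_J)$ and $\widehat B$ by
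\[
U_1=u^0+\lambda^{-1}E_1,\qquad U_j=P_{j,\fl{U_{j-1}}}(U_{j-1})+\lambda^{-1}E_j,\qquad
\widehat B_j=dP_{j,\fl{U_{j-1}}}(U_{j-1}).
\]
Put $\Psi=\Psi_\lambda(\widehat B)$ and suppose that $\E\Psi<\infty$. With a constant $C$ that depends only on $p,r,J$, the following hold.
\begin{itemize}
\item[\textbf{(1)}] $H(\fl U)\le\E\Psi+C\log(2+\E\Psi)$.
\item[\textbf{(2)}] If $E$ has a density and $h(E)\ge0$, then $H(\fl U)\ge\E\Psi-C$.
\end{itemize}
\end{theorem}

The constant depends neither on $\lambda$ nor on the coefficients of the polynomials. The two geometric estimates in the proof are versions of the quantitative Sard theorem and of the volume bound for algebraic sets; see Yomdin and Comte \cite{YC}.

\begin{proof}
Let $m=pJ$. The moment bound gives $H(\fl E)\le C$. List the scalar coordinates of $U$ in their natural order as $u_1,\ldots,u_m$. Once $\fl{u_1},\ldots,\fl{u_{i-1}}$ are fixed, $u_1,\ldots,u_i$ are known polynomials in the value $e$ of $E$, of degree at most $r^J$. Gradients below are those of these polynomials. The matrix with rows $\nabla u_i\T$ is $\lambda^{-1}G_{\widehat B}$.

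\textbf{(1)} The determinant formula for rank-one updates gives $\Psi=\sum_i\psi_i$, where
\[
\psi_i=\tfrac12\log\Big(1+\nabla u_i\T\Big(I+\sum_{l<i}\nabla u_l\nabla u_l\T\Big)^{-1}\nabla u_i\Big).
\]
Let $\kappa_i=\lceil\psi_i\rceil$, and fix $\fl E$, $\fl{u_1},\ldots,\fl{u_{i-1}}$ and $\kappa_i$. Then $E$ lies in the set $\Omega$ on which each coordinate of $(e,u_1(e),\ldots,u_{i-1}(e))$ belongs to a prescribed unit interval and $\psi_i(e)\le\kappa_i$. The sets
\[
\big\{(u_i(e),e,u_1(e),\ldots,u_{i-1}(e)):\ e\in\Omega\big\}
\]
belong to one semialgebraic family, whose parameters are the coefficients, the endpoints of the intervals and $\exp(2\kappa_i)$. By (SA1), $u_i(\Omega)$ is a union of at most $C$ points and intervals. On each interval there is a curve $e(y)\in\Omega$ with $u_i(e(y))=y$, along which the coordinates of $e$ and $u_1,\ldots,u_{i-1}$ are monotone. Differentiating and applying the Cauchy-Schwarz inequality,
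\[
1=\nabla u_i\T\dot e\le\exp(\kappa_i)\Big(|\dot e|^2+\sum_{l<i}(\nabla u_l\T\dot e)^2\Big)^{1/2}.
\]
The square root is at most the sum of the absolute derivatives of fewer than $2m$ monotone functions, each confined to a unit interval. Integration shows that the interval has length at most $2m\exp(\kappa_i)$. So $\fl{u_i}$ has at most $C\exp(\kappa_i)$ possible values, and
\[
H\big(\fl{u_i}\,\big|\,\fl E,\fl{u_1},\ldots,\fl{u_{i-1}}\big)\le H(\kappa_i)+\E\kappa_i+C .
\]
Now use $H(\kappa_i)\le1+\log(1+\E\kappa_i)$ and $\kappa_i\le\psi_i+1$, and sum over $i$.

\textbf{(2)} Let $\Omega\subset\R^m$ now be the set on which $(\fl E,\fl U)$ takes a given value. By the Cauchy-Binet formula, $\exp\Psi$ is at most the sum of the absolute $m\times m$ minors of the derivative of $e\mapsto(e,U(e))$. Each minor is the Jacobian determinant of a polynomial map $\R^m\to\R^m$ that sends $\Omega$ into a unit cube. By B\'ezout's theorem, a point has at most $r^{Jm}$ nondegenerate preimages under this map. The area formula gives $\int_\Omega\exp\Psi\,de\le C$.

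Comparing the conditional density of $E$ with the density proportional to $\exp\Psi$ on $\Omega$, we obtain $h(E\mid\fl E,\fl U)\le C-\E\Psi$. Hence
\[
H(\fl U)+H(\fl E)\ge h(E)-h(E\mid\fl E,\fl U)\ge\E\Psi-C.\qedhere
\]
\end{proof}

\section{NRDF of Smooth Nonlinear Processes}\label{sec:main}

Let $\mathcal E_r(\eps,D)$ be the supremum of $|R^{na}(D)-R^{na}_{\lin}(D)|$ over all $(f_t)\in\cF_r$, all initial states and all horizons.

\begin{theorem}[Linearization of the NRDF]\label{thm:main}
For the sources of Definition~\ref{def:source}, the following hold.
\begin{itemize}
\item[\textbf{(1)}] $\displaystyle\lim_{D\to0}\ \sup_{\eps>0}\mathcal E_\infty(\eps,D)=0$.
\item[\textbf{(2)}] If $r<\infty$, then
\[
\frac{p\log L}{r}\le\liminf_{D\to0}\ \sup_{\eps>0}\mathcal E_r(\eps,D)\le\limsup_{D\to0}\ \sup_{\eps>0}\mathcal E_r(\eps,D)\le\frac{2p\log L}{r-1}.
\]
\item[\textbf{(3)}] If $r<\infty$ and $\gamma>1/r$, then $\sup\{\mathcal E_r(\eps,D):\eps^{2\gamma}\ge D\}\to0$ as $D\to0$.
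\item[\textbf{(4)}] If $r<\infty$ and $0<\gamma<1/r$, then
$\displaystyle\liminf_{\eps\to0}\mathcal E_r(\eps,\eps^{2\gamma})\ge\frac{1/r-\gamma}{1-\gamma}\,p\log L$.
\end{itemize}
The same statements hold for $R$ and $R_{\lin}$.
\end{theorem}

The proof is divided according to the ratio of the resolution to the noise level.

\begin{proposition}[Resolution at or below the noise scale]\label{prop:fine}
Let $\eta>0$ and $\Lambda_0<\infty$. There is $\delta_0>0$ such that $|\cL(\delta)-\E\cL_A(\delta)|\le\eta$ whenever $\delta\le\min\{\delta_0,\Lambda_0\eps\}$, for all $(f_t)\in\cF_2$, $x_0$ and $n$. The same holds without causality.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:fine}.
\end{proof}

Above the noise scale, we compare the nonlinear and the linear process with one function of the Jacobians. Let $r<\infty$, $L_1=\max\{L,M_2,\ldots,M_r\}$ and $K=(r!L_1)^r$. By Fa\`a di Bruno's formula and induction, a composition of $N$ maps of the form $f_t+\text{constant}$ has $k$th derivative at most $(r!L_1)^{Nk}\le K^N$ for $1\le k\le r$. Given $\gamma\in(1/r,1)$ and an integer $\ell\ge4$, put
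\begin{equation}\label{eq:param}
w=\min\{\delta,\eps^\gamma\},\qquad\lambda=\frac w\eps,\qquad N=\Big\lfloor\frac{\log\lambda}{\ell\log K}\Big\rfloor,\qquad\Gamma=K^N .
\end{equation}
We only use these with $N\ge2$, and then $\Gamma^\ell\le\lambda\le\Gamma^{2\ell}$.

Cut $\{1,\ldots,n\}$ into consecutive \emph{blocks} of $N$ steps, ignoring the remainder. Group the blocks into consecutive \emph{epochs} of $\ell^2$ blocks; the last epoch may have fewer. Within an epoch, let $B_j$ be the product of the matrices $A_t$ over the $j$th block, with later factors on the left. Define
\begin{equation}\label{eq:S}
S(A)=\sum_{\text{epochs}}\Psi_\lambda(B),\qquad
\Theta=\begin{cases}0,&\delta\le\eps^\gamma,\\[2pt] \big(\frac1r+\frac\gamma{1-\gamma}\big)p\log L,&\delta>\eps^\gamma.\end{cases}
\end{equation}

\begin{proposition}[Resolution above the noise scale]\label{prop:coarse}
Let $r<\infty$, $\gamma\in(1/r,1)$ and $\eta\in(0,\frac12)$. There are $\ell\ge3+10\eta^{-1}p\log K$, $\Lambda_0<\infty$ and $\delta_0\in(0,1)$ such that the following hold whenever $\Lambda_0\eps\le\delta\le\delta_0$, for all $(f_t)\in\cF_r$, $x_0$ and $n$.
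\begin{itemize}
\item[\textbf{(1)}] There is a zero-delay code with $\|X_t-Y_t\|_2^2\le\eta\delta^2$ for every $t$ and total expected length at most $\E S(A)+\eta n$ nats.
\item[\textbf{(2)}] Every reproduction, causal or not, satisfies
\[
I(X^n;Y^n)+\eta\,\delta^{-2}\|X^n-Y^n\|_2^2\ge\E S(A)-(\eta+\Theta)n .
\]
\end{itemize}
\end{proposition}

\begin{proof}
See Appendices~\ref{app:poly} and~\ref{app:yomdin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $r<\infty$, $\gamma\in(1/r,1)$ and $\eta\in(0,\frac12)$. In the range of Proposition~\ref{prop:coarse},
\begin{equation}\label{eq:sandwich}
\tfrac1n\E S(A)-\eta-\Theta\le\cL(\delta)\le\tfrac1n\E S(A)+2\eta .
\end{equation}
Apply this also to the linear maps given by each realization of $A$, and take expectations. Then $\E\cL_A(\delta)$ lies in the same interval. Together with Proposition~\ref{prop:fine}, this gives $\delta_0>0$ such that
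\begin{equation}\label{eq:lagr}
|\cL(\delta)-\E\cL_A(\delta)|\le3\eta+\Theta\qquad\text{for all }\delta\le\delta_0\text{ and all }\eps>0 .
\end{equation}
Both $\cL$ and $\E\cL_A$ are nonincreasing. Hence restricting the suprema in \eqref{eq:legendre} and \eqref{eq:rlin} to $\delta\le\delta_1$ lowers each of them by at most $D/(2\delta_1^2)$.

For the upper bound in \textbf{(2)}, take $\delta_1=D^{1/4}$, and take $\gamma$ so close to $1/r$ that $\frac1r+\frac\gamma{1-\gamma}\le\frac2{r-1}$. Statement \textbf{(1)} follows because $\cF_\infty\subset\cF_r$ for every $r$.

For \textbf{(3)}, use \eqref{eq:lagr} with an exponent $\gamma'\in(1/r,\min\{\gamma,1\})$, and take $\delta_1=D^{\gamma'/(2\gamma)}\le\eps^{\gamma'}$. Then $\Theta=0$, while $\delta_1$ and $D/\delta_1^2$ tend to zero.

Statement \textbf{(4)} is proved in Example~\ref{ex:sharp}. Letting $\gamma\downarrow0$ in it gives the lower bound in \textbf{(2)}. Every step also holds without causality.
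\end{proof}

Next we consider the recursion of \cite{SCCL} with water level $\xi=D/p$. Start from $\Delta_0=0$. At time $t$, diagonalize $\Pi_t=A_t\Delta_{t-1}A_t\T+\eps^2I$, and obtain $\Delta_t$ by replacing each eigenvalue $\nu_{t,i}$ by $\min\{\nu_{t,i},\xi\}$. Put
\begin{equation}\label{eq:wf}
\rho(A)=\frac1{2n}\sum_{t=1}^n\sum_{i=1}^p\log^+\frac{\nu_{t,i}}\xi .
\end{equation}

\begin{theorem}[Reverse-waterfilling and the operational rate]\label{thm:wf}
Let $D\to0$ and $D/\eps^2\to\infty$. Then each of $R(D)$, $R^{na}(D)$ and $R^{op}(D)$ equals $\E\rho(A)+o(1)$, uniformly over $(f_t)\in\cF_\infty$, $x_0$ and $n$.
\end{theorem}

\begin{proof}
Given $\eta$, choose $r$ and $\gamma$ so that $\Theta\le\eta$, and let $\delta^2=\xi$. Proposition~\ref{prop:coarse} gives
\begin{equation}\label{eq:three}
\tfrac1n\E S(A)-(p+2)\eta\le R(D)\le R^{na}(D)\le R^{op}(D)\le\tfrac1n\E S(A)+\eta .
\end{equation}

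Now fix $A$, and observe \eqref{eq:linear} through independent Gaussian sensors with information matrices $\Delta_t^{-1}-\Pi_t^{-1}$. The observations carry information $n\rho(A)$ about $Z^n$, and the Kalman filter has error $\operatorname{tr}\Delta_t\le D$. So the first inequality in \eqref{eq:three}, applied to the linear maps, gives $\rho(A)\ge S(A)/n-(p+2)\eta$.

On the other hand, $\Delta_t^{-1}-\Pi_t^{-1}\preceq\delta^{-2}I$. These sensors are therefore degraded versions of $Z_t+\delta V_t$, with independent standard Gaussian $V_t$. For any reproduction $Y^n$, taken independent of $V^n$ given $Z^n$, the usual additive-noise comparison \cite{Zamir} gives
\[
n\rho(A)\le I(Z^n;Y^n)+I(Z^n;Z^n+\delta V^n\mid Y^n)\le I(Z^n;Y^n)+\frac{\|Z^n-Y^n\|_2^2}{2\delta^2}.
\]
By \eqref{eq:sandwich}, $\rho(A)\le\cL_A(\delta)\le S(A)/n+2\eta$. Take expectations and compare with \eqref{eq:three}.
\end{proof}

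The noise needs a time of order $\log(D/\eps^2)$, or longer, to reach the tolerated error. The next theorem shows that this is the time scale on which expansion should be measured. For $1\le k\le n$, cut $\{1,\ldots,n\}$ into consecutive windows $(s,s']$ of length $k$, the last possibly shorter, and put
\[
\bar\chi_k=\frac1n\sum_{\text{windows}}\E\,\chi(A_{s'}\cdots A_{s+1}).
\]

\begin{theorem}[Universal bounds by Lyapunov exponents]\label{thm:lyap}
In the limit of Theorem~\ref{thm:wf}, and with the same uniformity, the following hold.
\begin{itemize}
\item[\textbf{(1)}] If $k/\log(D/\eps^2)\to0$, then $R^{op}(D)\le\bar\chi_k+o(1)$.
\item[\textbf{(2)}] If $k/\log(D/\eps^2)\to\infty$, then $R(D)\ge\bar\chi_k-o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\eta$ and use \eqref{eq:three}. Since $(1-\gamma)\log(\delta/\eps)\le\log\lambda\le\log(\delta/\eps)$, the block length $N$ has the order of $\log(D/\eps^2)$. Recall that $\chi$ is subadditive and nonnegative, and that $\chi(A_t)\le p\log L$.

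\textbf{(1)} A block consists of whole windows and at most $2k$ further steps. Lemma~\ref{lem:psi}(3) gives $\E S(A)/n\le\bar\chi_k+C(k+1)/N$.

\textbf{(2)} A window consists of complete epochs and at most $2\ell^2N$ further steps. By Lemma~\ref{lem:psi}(3), the value of $\chi$ on a complete epoch is at most
\[
\Psi_\lambda(B)+p\log\lambda+pN\log L\le\Psi_\lambda(B)+3p\ell N\log K\le\Psi_\lambda(B)+\eta\ell^2N .
\]
There are at most $2n/k$ windows, so $\bar\chi_k\le\E S(A)/n+\eta+C\ell^2N/k$.
\end{proof}

Suppose that $f_t=f$ and that $f$ has bounded range. By Doeblin's condition, the law of $X_t$ converges in total variation to a stationary law $\mu_\eps$. Let $\mu$ be a weak limit of $\mu_\eps$ as $\eps\to0$. The mean sums of the positive Lyapunov exponents, with and without noise, are
\[
\Sigma^+_\eps=\inf_k\frac1k\E_{X_0\sim\mu_\eps}\chi(A_k\cdots A_1),\qquad
\Sigma^+_\mu=\inf_k\frac1k\int\chi\big(d(f^k)\big)\,d\mu .
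\]

\begin{corollary}[Data rate of a noisy autonomous system]\label{cor}
Let $f$ have bounded range and bounded derivatives of every order. Along any sequence with $D\to0$, $D/\eps^2\to\infty$ and $\mu_\eps\to\mu$,
\[
\Sigma^+_\eps-o(1)\le\liminf_{n\to\infty}R(D)\le\limsup_{n\to\infty}R^{op}(D)\le\Sigma^+_\mu+o(1).
\]
\end{corollary}

\begin{proof}
For fixed $k$ and $\eps$, as $n\to\infty$, $\bar\chi_k$ tends to $k^{-1}\E_{X_0\sim\mu_\eps}\chi(A_k\cdots A_1)\ge\Sigma^+_\eps$. Theorem~\ref{thm:lyap}(2) gives the lower bound. For fixed $k$, as $\eps\to0$, this limit tends to $k^{-1}\int\chi(d(f^k))\,d\mu$, by \eqref{eq:drift} and weak convergence. Apply Theorem~\ref{thm:lyap}(1) and minimize over $k$.
\end{proof}

\begin{remark}[Relations to existing results]
The lower bound in Corollary~\ref{cor} is a finite-distortion counterpart of the entropy results of \cite{LY,CY}. The two bounds need not coincide, whereas Theorem~\ref{thm:wf} identifies the rate in either case. Theorem~\ref{thm:wf} is consistent with \cite{STT}, because it asserts optimality of a single water level only in the limit $D/\eps^2\to\infty$.
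\end{remark}

\subsection{Examples}

\begin{example}[A closed form at the noise scale]
Fix $\zeta\in(0,1]$, and let $\theta(s)$ be the positive root of $\theta(1+s^2\theta)=\zeta$. Let $s_{t,i}$ be the singular values of $A_{t+1}$, with $A_{n+1}=0$. For $\delta^2=\zeta\eps^2$ and $\Delta_t=\eps^2\Phi_t$, the sum in \eqref{eq:sdp} equals
\[
\sum_t\big(\log\det(\Phi_t^{-1}+A_{t+1}\T A_{t+1})+\zeta^{-1}\operatorname{tr}\Phi_t\big).
\]
Each term is convex in $\Phi_t$. Its gradient vanishes when $\Phi_t$ has the eigenvectors of $A_{t+1}\T A_{t+1}$ and the eigenvalues $\theta(s_{t,i})$. This choice is feasible because $\theta\le1$. Theorem~\ref{thm:main}(3) gives, uniformly over $\cF_2$ as $\eps\to0$,
\[
D=\frac{\eps^2}n\sum_{t,i}\E\,\theta(s_{t,i}),\qquad
R^{na}(D)=\frac1{2n}\sum_{t,i}\E\log\Big(s_{t,i}^2+\frac1{\theta(s_{t,i})}\Big)+o(1).
\]
At this scale, the allocation gives less distortion to the directions that are about to be stretched.
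\end{example}

\begin{example}[Sharpness]\label{ex:sharp}
We prove Theorem~\ref{thm:main}(4) with a small rapid oscillation, a standard device in finite smoothness \cite{Yomdin,Buzzi}. Let $0<\gamma<1/r$, $D=\eps^{2\gamma}$ and $T=\fl{(1-\gamma)\log(1/\eps)/\log L}$. Let $f_t$ act on each coordinate by
\[
x\mapsto\eps\sin(\eps^{-1/r}x)\quad\text{if $T$ divides $t$},\qquad x\mapsto Lx\quad\text{otherwise}.
\]
For $\eps<1$ these maps belong to $\cF_r$. Take $x_0=0$, and let $n$ be a multiple of $T$.

If $t\equiv i\pmod T$ with $0\le i<T$, then $\|X_t\|_2\le3\sqrt p\,\eps L^i$. The reproduction $Y_t=0$ thus has average distortion at most $3pD/T$. Hence $R(D)=R^{na}(D)=0$ for small $\eps$.

The covariance of $Z_n$ dominates $\eps^2(A_n\cdots A_2)(A_n\cdots A_2)\T$. The Shannon lower bound for $Z_n$ alone, with $\delta=1$, gives
\[
R^{na}_{\lin}(D)\ge R_{\lin}(D)\ge\frac1n\sum_{t=2}^n\E\log|\det A_t|+\frac pn\log\eps-\frac D2 .
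\]
Suppose that $T$ divides $t$. Given $X_{t-T}$, each coordinate of $\eps^{-1/r}X_{t-1}$ is Gaussian with standard deviation at least $L^{-3}\eps^{\gamma-1/r}$, which exceeds $1$ for small $\eps$. Its density modulo $\pi$ is then bounded, so the expected logarithm of its absolute cosine is at least $-C$. Letting $n\to\infty$,
\[
\mathcal E_r(\eps,D)\ge\frac pT\Big((T-1)\log L-\big(1-\tfrac1r\big)\log\frac1\eps-C\Big)-\frac D2 .
\]
As $\eps\to0$, the right side tends to $\frac{1/r-\gamma}{1-\gamma}\,p\log L$. The maps in this example depend on $\eps$, as the definition of $\mathcal E_r$ allows.
\end{example}

\subsection{Realization of the Rate \eqref{eq:wf}}\label{sec:code}

The code of Proposition~\ref{prop:coarse}(1) uses the parameters \eqref{eq:param} and the mesh $\delta'=w/\Gamma^2$.

\noindent\emph{Encoder.} At the end of each block, at time $t$, send $\fl{X_t/\delta'}$. If another epoch starts after time $t$, also send $\fl{X_t/\eps}$. Encode each message by a Shannon code for its conditional law given the earlier messages. Send nothing at other times.

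\noindent\emph{Decoder.} At the end of each block, set $Y_t=\delta'\fl{X_t/\delta'}$. At other times, set $Y_t=f_t(Y_{t-1})$, starting from $Y_0=x_0$.

The code contains no linear filter. The linearized process enters only in the evaluation of its length.

\section{Conclusions and Future Directions}\label{sec:concl}

For systems with bounded derivatives of all orders and additive isotropic Gaussian noise, the theory of time-varying Gauss-Markov processes solves Problem~\ref{prob} up to an error that vanishes with the distortion, at every noise level. With $r$ derivatives this remains true for resolutions up to $\eps^\gamma$ when $\gamma>1/r$, and it fails in the worst case when $\gamma<1/r$.

We have not obtained a speed of convergence, and the operational rate is determined only for $D\gg\eps^2$. Degenerate noise and partial observations are not covered, and they are natural next cases.

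\appendix

\section{Proof of Proposition~\ref{prop:fine}}\label{app:fine}

Put $\Lambda=\delta/\eps$. The argument is the same with and without causality.

\paragraph{Step 1: small $\Lambda$.} We have $h(X^n)=\frac{np}2\log(2\pi e\eps^2)$ and $h(X^n|Y^n)\le\frac{np}2\log(2\pi\delta^2)+\|X^n-Y^n\|_2^2/(2\delta^2)$. In the other direction, take $Y_0=x_0$ and $Y_t=X_t+\delta V_t$ with independent standard Gaussian $V_t$. Then $\|Y_t-f_t(Y_{t-1})\|_2^2\le p(\eps^2+(L^2+1)\delta^2)$, which bounds $h(Y_t|Y^{t-1})$. Hence
\begin{equation}\label{eq:slb}
\frac p2+\frac p2\log\Lambda^{-2}\le\cL(\delta)\le\frac p2+\frac p2\log(\Lambda^{-2}+L^2+1).
\end{equation}
The same bounds hold for $\cL_A$. They differ by at most $\eta$ when $\Lambda\le\Lambda_1$, for some $\Lambda_1>0$. From now on $\Lambda_1\le\Lambda\le\Lambda_0$, and constants may depend on $\Lambda_0$, $\Lambda_1$ and the class. In particular, $\cL\le C$.

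\paragraph{Step 2: perturbation.} Let $X$ and $X'$ be two sources of the class on the same time interval, driven by the same noise. Let $\cV$ and $\cV'$ be their infima in \eqref{eq:legendre}, without the division by the length. The two sources generate the same filtration. So for any deterministic sequence $c$, a reproduction $Y$ of $X$ gives a reproduction $Y-c$ of $X'$ with the same information, which is causal if $Y$ is. Minkowski's inequality yields
\begin{equation}\label{eq:pert}
\big|\sqrt{\cV}-\sqrt{\cV'}\big|\le\|X-X'-c\|_2/\delta .
\end{equation}
In particular, these infima are continuous in the initial state and, for linear maps, in $A$.

\paragraph{Step 3: restarting.} Let $T\ge2$, and cut the horizon into windows $(s,s']$, where $s=0,T,2T,\ldots$ and $s'=\min\{s+T,n\}$. Let $\cV_s(x)\le CT$ be the infimum for this window when $X_s=x$ is known. We claim that
\begin{equation}\label{eq:restart}
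0\le n\cL(\delta)-\sum_s\E\,\cV_s(X_s)\le Cn\,\frac{\log T}T .
\end{equation}
The first inequality follows from $I(X^n;Y^n)\ge\sum_sI(X_{s+1}^{s'};Y_{s+1}^{s'}\mid X^s)$, since conditioning on $X^s$ preserves causality.

For the second, use an arbitrarily nearly optimal kernel in the first window. Tile $\R^p$ by cubes of diameter $\eps/(LT^2)$. For each later window and each cube, choose a point $x^*$ of the cube at which $\cV_s$ is within $1$ of its infimum on the cube. Choose a kernel $Q$ within $1$ of optimal for the start $x^*$, and let $\pi$ be its output law. On source paths in the window define
\[
c(x)=\mathbb D\big(Q(\cdot|x)\,\|\,\pi\big)+\frac1{2\delta^2}\int|x-y|^2\,Q(dy|x)\ \ge0 .
\]

At time $s+1$, output the label of the cube containing $X_s$, and a flag that tells whether $|W_{s+1}|\le T$. If it is, use $Q$ in the window. Otherwise use $Y_t=X_t+\delta V_t$. The information in all outputs is at most the expected relative entropy of their conditional law given $X^n$ from any reference law. We choose this law one output at a time and use the chain rule. The flag costs $\log2$.

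If $|W_{s+1}|\le T$, take $\pi$ as the reference. The laws of the window started from $X_s$ and from $x^*$ differ only in the first transition. Their likelihood ratio is $\exp\big(\frac12|W_{s+1}+v|^2-\frac12|W_{s+1}|^2\big)$, where $v=(f_{s+1}(X_s)-f_{s+1}(x^*))/\eps$ and $|v|\le T^{-2}$. On the present event it is at most $\exp(2/T)$. As $c\ge0$, the expected cost of this case, including distortion, is at most $\exp(2/T)(\E\cV_s(X_s)+2)\le\E\cV_s(X_s)+C$.

If $|W_{s+1}|>T$, take the reference transitions $N(f_t(Y_{t-1}),\delta^2I)$, started from $x^*$. This event has probability at most $p/T^2$ and is independent of the later noise. Its expected cost is therefore at most $C$.

In particular, every window has expected distortion at most $CT\delta^2$. Index the cubes by $k\in\mathbb Z^p$, and give the label a reference probability proportional to $(1+|k-k'|)^{-p-1}$, where $k'$ labels the cube containing $Y_s$. Since $\|X_s-Y_s\|_2^2\le CT\eps^2$, Jensen's inequality bounds its expected cost by $C\log T$. There are at most $n/T$ windows after the first, which proves \eqref{eq:restart}.

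\paragraph{Step 4: linearization in a window.} Given $X_s=x$, let $\bar x_t$ be the noiseless continuation and $\bar A_t=df_t(\bar x_{t-1})$. Write $\cV_{s,A}$ for the infimum of the linear process with matrices $A$ in this window. It does not depend on the initial state.

By Taylor's formula, $X_t-\bar x_t$ differs from the linear process with matrices $\bar A$, started at zero, by at most $C_T\eps^2$ in $\|\cdot\|_2$. For fixed $A$, the linear processes with matrices $A$ and $\bar A$ differ by at most $C_T\eps\max_t\|A_t-\bar A_t\|$. For the random Jacobians, $\E\max_t\|A_t-\bar A_t\|\le C_T\eps$ by \eqref{eq:drift}. Two applications of \eqref{eq:pert} give $\E|\cV_s(X_s)-\cV_{s,A}|\le C_T\eps$.

Apply \eqref{eq:restart} to the nonlinear source and to each linear one. We obtain
\[
|\cL(\delta)-\E\cL_A(\delta)|\le C\,\frac{\log T}T+C_T\,\eps .
\]
Since $\eps\le\delta_0/\Lambda_1$, it suffices to choose $T$ large and then $\delta_0$ small.\qed

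\section{Proof of Proposition~\ref{prop:coarse} for $\delta\le\eps^\gamma$}\label{app:poly}

Here $w=\delta$ and $\lambda=\delta/\eps$. Choose an integer $\ell\ge3+10\eta^{-1}p\log K$ with $1/\ell<\gamma r-1$. Constants $C$ may depend on the class, on $\eta$ and on $\ell$. By increasing $\Lambda_0$ we can make $N$ as large as we wish. Each epoch has $J\le\ell^2$ blocks, and there are at most $n/N$ blocks in all.

Since $\Gamma\le\eps^{-1/\ell}$ and $\delta^r\le\eps^{\gamma r}$, we have $\Gamma(\sqrt p\,\delta)^r\le\eps$ when $\delta_0$, and hence $\eps$, is small. Let $F$ be a composition of $N$ maps $f_t+\text{constant}$. Let $P$ be its Taylor polynomial of degree $r-1$ at a corner of a cube of side at most $\delta$. On this cube,
\begin{equation}\label{eq:taylor}
|F-P|\le\eps,\qquad\|dF-dP\|\le\eps/\delta=1/\lambda .
\end{equation}
For an epoch that starts after time $s$, write $t_j=s+jN$.

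\paragraph{Upper bound.} We analyze the code of Section~\ref{sec:code}. By \eqref{eq:drift}, $L^N\le\Gamma$ and $\lambda\ge\Gamma^2$,
\[
\|X_t-Y_t\|_2\le\sqrt p\,\Gamma(\delta'+\eps)\le2\sqrt p\,\delta/\Gamma .
\]
This gives the required distortion for large $N$.

Consider one epoch. Put $\hat x=\eps\fl{X_s/\eps}$ if $s>0$, and $\hat x=x_0$ if $s=0$. Let $F_j$ be the noiseless map across the $j$th block, and let $Q_j$ be its Taylor polynomial at $\delta'\fl{X_{t_{j-1}}/\delta'}$. Define $\lambda'=\delta'/(\Gamma\eps)=\lambda/\Gamma^3$ and
\[
U_j=\frac{X_{t_j}}{\delta'},\qquad E_1=\frac{X_{t_1}-F_1(\hat x)}{\Gamma\eps},\qquad
E_j=\frac{X_{t_j}-Q_j(X_{t_{j-1}})}{\Gamma\eps}\quad(j\ge2).
\]
Conditionally on $\hat x$, this is a recursion as in Theorem~\ref{thm:entropy}, with parameter $\lambda'$ and polynomials $u\mapsto Q_j(\delta'u)/\delta'$. The bound $\|E_j\|_2\le2\sqrt p$ holds conditionally, by \eqref{eq:drift} and \eqref{eq:taylor}. Thus all the noise in a block and the Taylor remainder are absorbed into one vector. This is permitted because part (1) of that theorem assumes nothing else about the law of $E$.

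The matrices $\widehat B_j=dQ_j(X_{t_{j-1}})$ are within $1/\lambda$ of $dF_j(X_{t_{j-1}})$. Comparing the factors of the two products and using \eqref{eq:drift},
\[
\E\|B_j-dF_j(X_{t_{j-1}})\|\le CN\Gamma^2\eps=\frac{CN\delta}{\Gamma\lambda'}\le\frac C{\lambda'} .
\]
Apply Lemma~\ref{lem:psi}(1) with Jensen's inequality, and then Lemma~\ref{lem:psi}(2) with $q=\ell-3$. This gives
\[
\E\Psi_{\lambda'}(\widehat B)\le\E\Psi_\lambda(B)+\frac{3pJN\log K}{\ell-3}+C .
\]
By Lemma~\ref{lem:psi}(3), the right side is at most $CN$. Theorem~\ref{thm:entropy}(1), averaged over $\hat x$, now yields
\[
H(\fl U\mid\hat x)\le\E\Psi_\lambda(B)+\frac{3pJN\log K}{\ell-3}+C\log N .
\]

For $s>0$, the message $\fl{X_s/\eps}$ has at most $(\delta'/\eps+2)^p\le\lambda^p$ possible values given $\fl{X_s/\delta'}$. It costs at most $2p\ell N\log K$, and there are at most $n/(\ell^2N)$ such messages. Shannon coding adds at most $\log2$ per message. By the chain rule, the total expected length is at most
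\[
\E S(A)+n\Big(\frac{5p\log K}{\ell-3}+C\,\frac{\log N}N\Big)\le\E S(A)+\eta n
\]
for large $N$.

\paragraph{Lower bound.} For each epoch, let $\cG$ be generated by $W^s$ and by the noise variables of the epoch other than $W_{t_1},\ldots,W_{t_J}$. Put $U_j=X_{t_j}/\delta$. Apply the chain rule to $I(W^n;Y^n)=I(X^n;Y^n)$, listing $W_{t_1},\ldots,W_{t_J}$ last within each epoch. Given $\cG$, the vector $U$ is a function of these variables, so
\begin{equation}\label{eq:chain}
I(X^n;Y^n)\ge\sum_{\text{epochs}}\Big(H(\fl U\mid\cG)-\sum_jH(\fl{U_j}\mid Y_{t_j})\Big).
\end{equation}

Given $\cG$, we have $X_{t_j}=F_j(X_{t_{j-1}})+\eps W_{t_j}$, where $F_j$ now includes the known noise inside the block. Moreover, $dF_j(X_{t_{j-1}})=B_j$. Let $Q_j$ be the Taylor polynomial of $F_j$ at $\delta\fl{U_{j-1}}$, and put
\[
E_1=W_{t_1},\qquad E_j=W_{t_j}+\eps^{-1}(F_j-Q_j)(X_{t_{j-1}})\quad(j\ge2).
\]
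Then $U$ is a recursion as in Theorem~\ref{thm:entropy}, with parameter $\lambda$. Each $E_j$ is a standard Gaussian vector shifted by a function of $E_1,\ldots,E_{j-1}$, and the shift has norm at most $1$ by \eqref{eq:taylor}. Hence, for each value of the conditioning, $\|E_j\|_2^2\le4p$ and $h(E)=\frac{pJ}2\log(2\pi e)\ge0$. Theorem~\ref{thm:entropy}(2), Lemma~\ref{lem:psi}(1) and \eqref{eq:taylor} give
\[
H(\fl U\mid\cG)\ge\E\Psi_\lambda(B)-C .
\]

Finally, for any random vectors $V,V'\in\R^p$, comparison with the law on $\mathbb Z^p$ proportional to $\exp(-\eta|k-V'|^2/2)$ gives
\begin{equation}\label{eq:gibbs}
H(\fl V\mid V')\le\eta\|V-V'\|_2^2+C .
\end{equation}
Substituting both estimates into \eqref{eq:chain},
\[
I(X^n;Y^n)+\eta\,\delta^{-2}\|X^n-Y^n\|_2^2\ge\E S(A)-Cn/N .
\]
For large $N$ this is the assertion.\qed

\section{Proof of Proposition~\ref{prop:coarse} for $\delta>\eps^\gamma$}\label{app:yomdin}

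Now $w=\eps^\gamma<\delta$. Take the constants of Appendix~\ref{app:poly} for $\eta'=\eta/(4p+4)$; they also serve in the case $\delta\le\eps^\gamma$. If $\delta_0$ is small, then $w/\eps\ge\Lambda_0$, so that appendix applies at resolution $w$, with the same function $S$. Part (1) follows at once.

For part (2), we refine a given reproduction from resolution $\delta$ to resolution $w$. The covering argument is Yomdin's \cite{Yomdin}, in the form used by Buzzi \cite{Buzzi}. A \emph{chart} is a $C^r$ map $\varphi:(0,1)^p\to\R^p$ with $\|d^k\varphi\|\le1$ for $1\le k\le r$. The Yomdin-Gromov algebraic lemma \cite{Gromov,Burguet}, applied to the graph of a polynomial, reads as follows.

\medskip\noindent\textbf{(SA2)} \emph{There is $C=C(p,r)$ such that, for every polynomial map $P:\R^p\to\R^p$ of degree less than $r$ and every cube $Q'$ of side $3$, the set $(0,1)^p\cap P^{-1}(Q')$ is covered by the images of at most $C$ charts $\varphi:(0,1)^p\to(0,1)^p$ for which $P\circ\varphi$ is also a chart.}

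\paragraph{Step 1: one map.} Let $g:(0,1)^p\to\R^p$ be $C^r$ with $\|d^rg\|\le M$, where $M\ge1$, and let $Q$ be a unit cube. Then $g^{-1}(Q)$ is covered by at most $CM^{p/r}$ charts $\varphi:(0,1)^p\to(0,1)^p$ for which $g\circ\varphi$ is a chart.

Indeed, cover $(0,1)^p$ by at most $CM^{p/r}$ open subcubes of side $M^{-1/r}/\sqrt p$. After a subcube is rescaled to unit size, $g$ differs from its Taylor polynomial $P$ of degree $r-1$ by a map whose derivatives of orders $0,\ldots,r$ are at most $1$. Apply (SA2) to $P$ and $Q'=Q+[-1,1]^p$. The maps $g\circ\varphi=P\circ\varphi+(g-P)\circ\varphi$ have derivatives of orders $1,\ldots,r$ at most $C$. A further subdivision into a bounded number of cubes turns them into charts.

\paragraph{Step 2: an itinerary.} Fix an integer $b\ge1$ and take $\delta_0\le K^{-b}$. Let $F_j$ be the noiseless map from time $s+(j-1)b$ to time $s+jb$, and let $g_j(u)=F_j(\delta u)/\delta$. Then $\|dg_j\|\le L^b$ and $\|d^kg_j\|\le1$ for $2\le k\le r$. Put $g^j=g_j\circ\cdots\circ g_1$, with $g^0$ the identity. For unit cubes $Q_0,\ldots,Q_J$, consider
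\[
\Omega=\{u:\ g^j(u)\in Q_j\text{ for }0\le j\le J\}.
\]

Cover $Q_0$ by $2^p$ translations of $(0,1)^p$. If $g^j\circ\varphi$ is a chart, then $g^{j+1}\circ\varphi$ has $r$th derivative at most $CL^b$, and Step 1 applies to it. Charts are $1$-Lipschitz. By induction, $\Omega$ is covered by the images of at most $2^p(CL^{bp/r})^J$ maps $\varphi$ for which every $g^j\circ\varphi$, $0\le j\le J$, is $1$-Lipschitz. Here $C$ depends only on $p$ and $r$.

Cut the domain of each $\varphi$ into cubes of diameter at most $w/(L^b\delta)$. This partitions $\delta\Omega$ into at most
\begin{equation}\label{eq:count}
(CL^{bp/r})^J\,\big(4\sqrt p\,L^b\delta/w\big)^p
\end{equation}
Borel pieces. Noiseless orbits that start at time $s$ in the same piece stay within distance $w$ up to time $s+(J+1)b$.

\paragraph{Step 3: refinement.} Let $T=\fl{(1-\gamma)\log(1/\eps)/\log L}$, so that $\eps L^T\le w$. Cut the horizon into windows $(s,s']$ of length $T$, the last possibly shorter. In each window, let $\bar X_t$ be the noiseless continuation of $X_s$. By \eqref{eq:drift}, $\|X_t-\bar X_t\|_2\le\sqrt p\,w$.

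In the first window, put $Y'_t=\bar X_t$, which is deterministic. In each later window, record the itinerary $\fl{\bar X_{s+jb}/\delta}$ for $0\le j\le\fl{(s'-s)/b}$, and the piece from Step 2 that contains $X_s$. Let $Y'_t$ be the noiseless orbit of a representative of this piece. Then $\|X_t-Y'_t\|_2^2\le4pw^2$, so Appendix~\ref{app:poly} gives
\begin{equation}\label{eq:finelb}
I(X^n;Y'^n)\ge\E S(A)-(4p+1)\eta'n .
\end{equation}

Let $Y^n$ be any reproduction. The joint entropy of the itineraries is at most $I(X^n;Y^n)$ plus the sum of the conditional entropies of their entries given $Y^n$. By \eqref{eq:gibbs} with $\eta'$, and since $w<\delta$, an entry at time $t$ contributes at most $2\eta'\delta^{-2}\|X_t-Y_t\|_2^2+C$. Each time occurs at most twice, and there are at most $n/T$ windows after the first. The sequence $Y'^n$ is a function of the itineraries and the pieces. So \eqref{eq:count} gives
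\[
I(X^n;Y'^n)\le I(X^n;Y^n)+\frac{4\eta'}{\delta^2}\|X^n-Y^n\|_2^2
+n\Big(\frac{p\log L}r+\frac Cb+\frac{p\gamma\log(1/\eps)+Cb}T\Big),
\]
with $C$ independent of $b$.

Choose $b$ with $C/b\le\eta'$. As $\eps\to0$, the last fraction tends to $\frac\gamma{1-\gamma}\,p\log L$. Since $\eps<\delta_0^{1/\gamma}$, the bracket is at most $\Theta+2\eta'$ when $\delta_0$ is small. Together with \eqref{eq:finelb}, this proves part (2).\qed

\end{document}
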